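# Going Viral on Schedule: Critical Mass under Switching Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**—A product that relies on social reinforcement needs a critical mass of early adopters. This paper asks how small that mass can be when a planner chooses only who talks to whom, and when, in two-way exchanges that conserve total opinion. We use the adoption-opinion model of Ruf, Paarporn and Paré, with an exceptional product, common drop and response rates, and an undirected adoption graph of bounded degree. Call a group self-sustaining if the harmonic mean of the adoption rates it generates internally exceeds the drop rate by a fixed margin. If the whole population is self-sustaining, then one strongly convinced self-sustaining group, above a constant size, can convert it in polynomial time. Conversely, if all groups of up to $m$ nodes fail the corresponding arithmetic-mean test by a fixed margin, every schedule needs order $m$ seeds of a given imperfect conviction. The two tests merge in the limit of weak influence, and they give exact thresholds on lattices and random regular graphs. We also prove a barrier for all fixed undirected opinion graphs. On a lattice, a product that needs a fraction between $9/16$ and $1$ of its neighbors requires a linear seed under every such graph, yet a bounded seed suffices when sufficiently strong lattice ties are switched on and off.

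## I. Introduction

Many innovations are adopted only after reinforcement from several contacts [2], [3]. Experiments on these complex contagions show that they travel better in clustered networks than in random ones [4], and that social conventions have tipping points [5]. A basic question is therefore how many early adopters a product needs, and which feature of the network sets that number.

Ruf, Paarporn and Paré [1] model complex contagion by coupling SIS adoption on one graph with consensus on another. They give sufficient conditions for stability of the "flop," where nobody adopts, and the "hit," where everybody does. Their simulations show that, between these conditions, the outcome can depend on the seed and on the opinion graph. They leave open how to characterize this tipping behavior and how it responds to control.

This paper studies both questions for a limited kind of control. The planner cannot advertise, change the product, or alter who observes whose adoption. The planner can only schedule undirected opinion exchanges. In each exchange, one side loses exactly the enthusiasm that the other gains.

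The classical theory concerns threshold models on one fixed graph. Morris [6] showed that cohesive groups block contagion, and that no finite seed converts an infinite undirected network of bounded degree if agents need more than half of their neighbors. Cascades in finite networks and the choice of seeds are studied in [7], [8]. Under scheduling, cohesive groups play the opposite role, and one of them can be enough to convert everyone.

In related adoption-opinion models, control has entered as an external input, such as a shift in predispositions [9], [10]. The timing of contacts is known to affect diffusion [11], [12] and the onset of reinforced contagion [13], and the temporal network has been used as a control variable [14]. The work closest in spirit is that of Drakopoulos, Ozdaglar and Tsitsiklis [15], which relates the budget for dynamically curing an SIS epidemic to the CutWidth of the graph. We know of no earlier result that locates the critical mass of a complex contagion under scheduled consensus.

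Several ingredients have antecedents. Harmonic-mean conditions for mixed populations go back to Levene [16], and logarithmic Lyapunov functions are standard in ecology [17]. Reusing a small subsystem to purify a large one recalls algorithmic cooling [18]. The argument for fixed graphs adapts the edge counting of [6] and the monotone potentials of [19].

Under Assumptions 1 and 2 below, this paper makes the following contributions.

- If the population is self-sustaining, any self-sustaining group above a constant size can convert it in polynomial time. A constant multiple of that many strongly convinced seeds suffices, wherever they are placed (Theorem 1).
- A lower bound on the seed, determined by the small groups of the adoption graph, holds for every schedule (Theorem 2). For identical communities and equal edge weights, the two results reduce to the same subgraph density as influence becomes weak (Corollary 2).
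- Fixed undirected opinion graphs obey a two-layer version of Morris's bound, with constant $9/16$ (Theorem 3).
- For identical communities and equal edge weights, the threshold for a bounded seed is found exactly on lattices and random regular graphs, at any strength of influence (Theorems 4 and 5).

On general graphs with strong influence, a gap remains between the harmonic mean in Theorem 1 and the arithmetic mean in Theorem 2.

### A. Notation

The node set is $V=\{1,\dots,N\}$, and $1_A$ is the indicator vector of $A\subseteq V$. For a vector $y$ indexed by a set, $\bar y$ is its mean and $\tilde y=y-\bar y\mathbf 1$. The letters $c$ and $C$ denote positive constants that may change between occurrences. Unless stated otherwise, constants depend only on the parameters $b,R,D,w,\epsilon$ introduced below. They never depend on $N$.

## II. Model

Node $i$ is a community with adoption level $x_i\in[0,1]$ and opinion $o_i\in[0,1]$. In [1] it has a drop rate $\delta_i$, a responsiveness $w_i^x$ and a quality factor $\gamma_i$.

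**Assumption 1.** The product is exceptional, that is, $\gamma_i=1$ for all $i$. All nodes have the same responsiveness $w>0$ and the same drop rate, which is scaled to one.

With time-varying opinion weights, the model of [1] becomes

$$
\begin{aligned}
\dot x_i&=f_i(x,o)\equiv r_i(x)\,o_i(1-x_i)-x_i(1-o_i),\\
\dot o_i&=\sum_{j\ne i}w_{ij}(t)(o_j-o_i)+w(x_i-o_i),
\end{aligned}\tag{1}
$$

where

$$r_i(x)=\beta_{ii}+\sum_{j\ne i}\beta_{ij}x_j .$$

We write $z=(x,o)$ and $r_i(A)=r_i(1_A)$. The flop is $z=0_{2N}$ and the hit is $z=1_{2N}$.

**Assumption 2.** The adoption graph is undirected, $\beta_{ij}=\beta_{ji}\ge0$, and has maximum degree at most $D$. There are numbers $0<b\le1\le R$ with $b\le\beta_{ii}$ and $r_i(V)\le R$ for all $i$.

Both assumptions hold throughout. The adoption rates may differ between nodes and between edges, and the adoption graph need not be connected.

**Definition 1.** A *schedule* is a family of measurable, locally bounded weights $w_{ij}(t)=w_{ji}(t)\ge0$. Its Laplacian is $\mathcal L(t)$. A constant schedule is a *fixed opinion graph*.

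A schedule may join any two nodes and may leave nodes isolated. By symmetry, the exchange terms in (1) sum to zero.

**Definition 2.** For $\eta\in(0,1)$, the *launch* on $Z\subseteq V$ is the state with $x_i=o_i=1-\eta$ on $Z$ and $x_i=o_i=0$ elsewhere. The *critical mass* $\mu(\eta)$ is the least $|Z|$ for which the launch converges to the hit under some schedule, or $\infty$ if there is none. The quantity $\mu_{\rm fix}(\eta)$ is defined in the same way over fixed opinion graphs.

The *uniform case* has $\beta_{ii}=b<1$ at every node and $\beta_{ij}=\beta>0$ on every edge. Then

$$k=\frac{1-b}{\beta}$$

is the number of fully adopting neighbors at which adoption balances dropping. On a $D$-regular graph with $k<D$, the tipping equilibrium of [1, Lemma 3] is $x_i=o_i=k/D$.

## III. Analysis

We begin with two properties that hold under every schedule.

**Proposition 1.** *The sets $[0,1]^{2N}$ and $[0,1)^{2N}$ are forward invariant, and (1) is cooperative on them.*

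*Proof.* The vector field does not point outward on any face of the cube, and its off-diagonal partial derivatives are nonnegative in the cube. With $u_i=1-x_i$ and $v_i=1-o_i$,

$$
\dot u_i=-r_i(1_N-u)(1-v_i)u_i+(1-u_i)v_i,\qquad \dot v=-\mathcal L(t)v+w(u-v).\tag{2}
$$

Hence $\dot u_i\ge-Ru_i$ and $\dot v_i\ge-(w+\sum_jw_{ij})v_i$, so positive values remain positive. ∎

The proofs of the main results are collected in the Appendix.

### A. Self-Sustaining Groups

**Definition 3.** For $\epsilon\in(0,1)$, a nonempty set $A$ is *$\epsilon$-self-sustaining* if

$$\frac1{|A|}\sum_{i\in A}\frac1{r_i(A)}\le1-\epsilon .$$

Such a group can hold itself near full adoption, without outside help, by talking only among its members.

**Theorem 1.** *There are constants $\eta_0\in(0,\tfrac12)$, $n_0$, $\kappa$, $c$ and $C$ with the following property. Let $A_1,\dots,A_p=V$, with $p\ge2$, be $\epsilon$-self-sustaining sets, each of size at least $n_0$. Let $Z$ be any set with $|Z|\ge C|A_1|$ or $Z\supseteq A_1$. Then there are a piecewise constant schedule with $\sum_jw_{ij}(t)\le\kappa$ and a time*

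$$T\le C\sum_{l=1}^{p-1}\Big(1+\frac{|A_{l+1}|}{|A_l|}\Big)^{C}$$

*such that every solution with $x_i(0),o_i(0)\ge1-\eta_0$ on $Z$ satisfies*

$$\|z(t)-1_{2N}\|_\infty\le Ce^{-c(t-T)},\qquad t\ge T .$$

The schedule is open loop, and the sets need not be nested or adjacent. With $p=2$, a single group converts the population in time polynomial in $N/|A_1|$, and nothing is required of groups of intermediate size. If the sizes $|A_l|$ grow geometrically with bounded ratios, the time is $O(\log N)$.

The construction uses the fact that a community within $e^{-L}$ of full adoption and full approval stays close for a time of order $L$, whatever its neighbors do. The first group brings other communities into this state. While it lasts, they act as a temporary self-sustaining group and recruit a larger one. Each round multiplies the converted population by a constant and costs a constant factor in $L$.

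### B. Limits on Every Schedule

Define the *total conviction* of a state $z\in[0,1)^{2N}$ by

$$S(z)=\sum_i\Big(2\log\frac1{1-x_i}+\frac1w\log\frac1{1-o_i}\Big).$$

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $\sigma\ge0$, and let $m\ge1$ be an integer. Suppose that*

$$\sum_{i\in A}r_i(A)\le(1-\epsilon)|A|+\sigma\qquad\text{whenever }|A|\le m.\tag{3}$$

*Put $M_*=\epsilon m/(2R)$. For every schedule and every $z(0)\in[0,1)^{2N}$:*

*(a) If $\sigma=0$ and $S(z(0))<M_*$, the solution converges to the flop.*

*(b) If $S(z(0))+\sigma(1+t)<M_*$, then $\sum_ix_i(t)<M_*$.*

Theorem 2 also covers every Carathéodory solution of the bounded confidence model of [1] with symmetric weights, because the links active along that solution form a schedule.

**Remark 1.** The logarithms in $S$ cannot be replaced by a head count. If $V$ is $\epsilon$-self-sustaining and $N\ge n_0$, a bounded number of suitably placed nodes with $x_i=o_i=1$ exactly can always be scheduled to the hit. This is verified after the proof of Theorem 1.

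### C. The Critical Mass

Let $m_+$ be the least size of an $\epsilon$-self-sustaining set with at least $n_0$ nodes. Let $m_-$ be the least size of a nonempty set $A$ on which the arithmetic mean of $r_i(A)$ exceeds $1-\epsilon$.

**Corollary 1.** *If $V$ is $\epsilon$-self-sustaining, $N\ge n_0$ and $\eta\le\eta_0$, then*

$$\frac{c\,m_-}{\log(1/\eta)}\le\mu(\eta)\le m_+ .$$

In the uniform case, both bounds can be expressed through the average degree $\rho(A)$ of the subgraph induced by $A$.

**Corollary 2.** *In the uniform case, let $\chi>0$ and $k'=k+\chi+\beta D^2/b$. Suppose that $\rho(V)\ge k'$. With constants taken for $\epsilon=\beta\chi$, if $N\ge n_0$ and $\eta\le\eta_0$, then*

$$
\frac{c}{\log(1/\eta)}\min\{|A|:\rho(A)>k-\chi\}\le\mu(\eta)\le\min\{|A|:\ |A|\ge n_0,\ \rho(A)\ge k'\}.
$$

For fixed $k$ and $D$, the term $\beta D^2/b$ vanishes as $\beta\to0$. Under weak influence, the critical mass is therefore the size of the smallest subgraph of average degree $k$, up to a small margin in density, the cutoff $n_0$, and a factor independent of $N$.

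**Remark 2.** The threshold of the networked SIS model is set by the largest Rayleigh quotient of the adjacency matrix [20]. The quantity $\rho(A)$ is the same quotient evaluated at $1_A$.

## IV. Fixed Opinion Graphs

The next result shows that changing the graph over time is essential. It allows the fixed opinion graph to have any topology and arbitrarily large weights, and it allows perfectly convinced seeds.

**Theorem 3.** *Suppose that, for some $\epsilon\in(0,1)$,*

$$\frac1N\sum_i\Big(\beta_{ii}+\frac9{16}\sum_{j\ne i}\beta_{ij}\Big)\le1-\epsilon.\tag{4}$$

*If a solution converges to the hit under a fixed undirected opinion graph, then $\sum_i\big(x_i(0)+o_i(0)\big)\ge cN$.*

In the uniform case on a $D$-regular graph, (4) holds for some $\epsilon$ exactly when $k/D>9/16$. The corresponding constant for a single-layer threshold model is $1/2$ [6]. We do not claim that $9/16$ is optimal.

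## V. Examples

This section treats the uniform case on clustered and random networks, the two kinds compared in [4]. The degree, $b$, $\beta$, $w$ and a sufficiently small $\eta$ are fixed while $N\to\infty$. Constants may depend on these fixed quantities.

### A. Lattices: The Impact of Timing

**Theorem 4.** *Let the adoption graph be the torus $\mathbb Z_n^d$, so that $D=2d$.*

*(a) If $k<D$, then $\mu(\eta)\le C$, and a bounded launch can be driven to the hit with $T=O(\log N)$ in Theorem 1. A bounded launch can also be driven to the hit by a schedule that uses only lattice edges, each with weight $0$ or a sufficiently large constant $\kappa$.*

*(b) If $k>D$, every state in $[0,1)^{2N}$ converges to the flop under every schedule.*

*(c) If $k>9D/16$, then $\mu_{\rm fix}(\eta)\ge cN$.*

For $9/16<k/D<1$, a linear seed is thus needed if all lattice ties are left open. A bounded seed suffices if the same ties are opened in the right order.

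### B. Random Networks

**Theorem 5.** *Let the adoption graph be a uniformly random $D$-regular graph with $D\ge3$. The following hold with probability tending to one.*

*(a) If $k<2$, then $\mu(\eta)\le C$.*

*(b) If $k>2$, then $\mu(\eta)\ge cN$.*

*(c) Let $2<k<D$, and add a disjoint $D$-regular component of sufficiently large constant size. Then $\mu(\eta)\le C$, with $T\le CN^C$ in Theorem 1. Under every schedule, a launch of bounded size needs time at least $cN$ to bring total adoption to $N/2$.*

In part (c), a small group with no adoption links to anyone else lowers the critical mass from linear to bounded. The example also shows that the polynomial time in Theorem 1 cannot be made sublinear in general. Table I summarizes the thresholds.

**Table I.** Whether a bounded launch can reach the hit.

| Adoption graph | Yes, under some schedule | No, under every schedule | No, under every fixed graph |
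|---|---|---|---|
| Torus | $k<D$ | $k>D$ | $k>9D/16$ |
| Random regular | $k<2$ | $k>2$ | $k>\min\{2,9D/16\}$ |

## VI. Conclusion

When the population as a whole is self-sustaining, the critical mass under scheduled consensus is bounded above and below by the sizes of the smallest dense groups in the adoption graph. The density requirements agree under weak influence, and the thresholds are exact on lattices and random regular graphs. Fixed undirected opinion graphs face an additional barrier that timing can remove.

It remains to close the gap between the two means on general graphs, to find the best constant in Theorem 3, and to treat $\gamma_i<1$. The last question matters because the schedule of Theorem 1 drives communities exponentially close to full adoption when it bridges a large gap in group size. The lattice-edge schedule of Theorem 4 needs only constant accuracy at each step.

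## VII. Appendix

We use the comparison principle for cooperative systems [21, Ch. 3]. If $\dot y=F(t,y)$ is cooperative and Lipschitz in $y$ on a box, and $\hat y$ takes values in the box with $\dot{\hat y}\ge F(t,\hat y)$ and $\hat y(t_0)\ge y(t_0)$, then $\hat y(t)\ge y(t)$ for $t\ge t_0$. Such a $\hat y$ is called a supersolution.

The *deficit* of node $i$ is $\max\{u_i,v_i\}$. A set is *isolated* if no opinion edge joins it to its complement.

**Lemma 1.** *If $Q$ is isolated on $[0,t]$, its largest deficit grows by a factor of at most $e^t$. The same holds for $\max\{\bar u,\bar v\}$, with means taken over $Q$.*

*Proof.* By (2), $\dot u_i\le v_i$. Together with the linear equation for $v$, this gives a cooperative linear comparison system on $Q$. For any $s\ge0$, the function equal to $se^t$ in every coordinate is a supersolution. The same argument applies to $\dot{\bar u}\le\bar v$ and $\dot{\bar v}=w(\bar u-\bar v)$. ∎

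**Definition 4.** A set $Q$ is *pooled*, with strength $\kappa$ and mixing constant $K$, if it is isolated and its Laplacian is $\kappa\mathcal L_Q$, where

$$\|e^{-t\mathcal L_Q}\tilde y\|_\infty\le Ke^{-t/K}\|y\|_\infty\qquad\text{for all } y\in\mathbb R^Q,\ t\ge0 .$$

The complete graph with weights $1/|Q|$ has $\mathcal L_Qy=\tilde y$. It therefore has mixing constant $K=2$ at every size.

**Lemma 2.** *For each $\theta\in(0,1)$ there are $\tau>1$ and $\alpha\in(0,\theta)$, depending only on $\theta$ and $b$, and $\kappa_0=\kappa_0(\theta,b,w,K)$, with the following property. If $Q$ has mean deficit at most $\alpha$ and is pooled for time $\tau$ with $\kappa\ge\kappa_0$, then every deficit in $Q$ is at most $\theta$ at time $\tau$.*

*Proof.* Choose $\tau$ with $e^{-b(\tau-1)/2}\le\theta/2$, and put $\alpha=e^{-\tau}b\theta/8$. Lemma 1 gives $\bar v\le b\theta/8$ on $[0,\tau]$. Since $\|u-v\|_\infty\le1$, variation of constants gives

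$$\|\tilde v(t)\|_\infty\le Ke^{-\kappa t/K}+wK^2/\kappa .$$

For $t\ge1$ and large $\kappa$, this is at most $b\theta/8$. Hence $v_i\le b\theta/4$ on $[1,\tau]$. On that interval, (2) gives $\dot u_i\le-\frac b2u_i+\frac{b\theta}4$, so $u_i(\tau)\le\theta/2+\theta/2$. ∎

**Lemma 3.** *For each $\epsilon'\in(0,1)$ there are $\alpha,\lambda\in(0,1)$ and $C_0\ge1$, depending only on $\epsilon',b,R,w$, and a number $\kappa_0$ depending also on $K$, with the following property. Let $Q\subseteq W$ satisfy*

$$\frac1{|Q|}\sum_{i\in Q}\frac1{r_i(W)}\le1-\epsilon'.$$

*Suppose that $Q$ starts with mean deficit at most $\alpha$ and is pooled on $[0,T]$ with $\kappa\ge\kappa_0$. Suppose also that all deficits in $W\setminus Q$ stay at most $\alpha$ on $[0,T]$. Then all deficits in $Q$ are at most $C_0e^{-\lambda t}$ on $[0,T]$.*

*Proof.* For $i\in Q$, put $a_i=(1+\epsilon'/2)/r_i(W)$. Then $1/R\le a_i\le2/b$ and $\bar a\le1-\epsilon'/2$. Define

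$$h=\frac w\kappa\int_0^\infty e^{-t\mathcal L_Q}\tilde a\,dt .$$

It satisfies $\kappa\mathcal L_Qh=w\tilde a$ and $\|h\|_\infty\le2wK^2/(b\kappa)$. Take $\kappa_0$ large enough that $\|h\|_\infty\le\epsilon'/8$.

Regard (2) on $Q$ as a cooperative system whose inputs are the states outside $Q$. We evaluate its vector field at

$$\hat u=sa,\qquad\hat v=s(\mathbf 1+h),\qquad0<s\le s_0\le b/2,$$

which lies in the unit cube. The $v_i$ component equals

$$s\big[-w(a_i-\bar a)+w(a_i-1-h_i)\big]=sw(\bar a-1-h_i)\le-sw\epsilon'/4 .$$

Provided that $\alpha\le s_0$, the adoption rate of node $i$ is at least $r_i(W)-2Rs_0/b$. The $u_i$ component is therefore at most

$$s\Big[-\big(r_i(W)-2Rs_0/b\big)(1-2s_0)a_i+1+\epsilon'/8\Big].$$

As $s_0\to0$, the bracket tends to $-3\epsilon'/8$, uniformly over $r_i(W)\in[b,R]$. Fix $s_0=s_0(\epsilon',b,R)$ so that it is at most $-\epsilon'/4$.

Apply Lemma 2 with $\theta=s_0/(2R)$ to obtain $\tau$ and $\alpha\le s_0$, enlarging $\kappa_0$ if needed. Put

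$$\lambda=\epsilon'\min\{b,w\}/8,\qquad s(t)=s_0e^{-\lambda(t-\tau)}.$$

For $t\ge\tau$ we have $\dot{\hat u}_i\ge-2\lambda s/b\ge-s\epsilon'/4$ and $\dot{\hat v}_i\ge-2\lambda s\ge-sw\epsilon'/4$. Thus $(\hat u,\hat v)$ is a supersolution. At time $\tau$ each of its coordinates is at least $\theta$, so it dominates the solution by Lemma 2.

All deficits in $Q$ are consequently at most $e^{-\lambda(t-\tau)}$ for $\tau\le t\le T$. This bound is trivial for $t<\tau$. Take $C_0=e^{\lambda\tau}$. ∎

Until the end of the proof of Theorem 1, pools are complete graphs with $K=2$, and $\alpha,\lambda,C_0$ come from Lemma 3 with $\epsilon'=\epsilon/4$. Nodes outside the current pool have no opinion edges. Put

$$\zeta=\min\{\alpha/2,\ \epsilon b/4\},\qquad\xi=\frac{\zeta}{D+1},\qquad n_0=\lceil2/\xi^2\rceil .$$

**Lemma 4.** *Let $E\subseteq W$ satisfy $\sum_{i\in E}1/r_i(W)\le(1-\epsilon/2)|E|$, and let $F$ be any set with $|F|\le\zeta|E|$. Suppose that the deficits in $E$ start at most $\alpha/2$, and that those in $W\setminus(E\cup F)$ stay at most $\alpha$. After $E\cup F$ is pooled for time $t$, all its deficits are at most $C_0e^{-\lambda t}$.*

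*Proof.* Let $Q=E\cup F$. Its total initial deficit is at most $(\alpha/2+\zeta)|E|\le\alpha|Q|$. Also,

$$\sum_{i\in Q}\frac1{r_i(W\cup F)}\le\Big(1-\frac\epsilon2+\frac\zeta b\Big)|E|\le\Big(1-\frac\epsilon4\Big)|Q| .$$

Apply Lemma 3 to $Q\subseteq W\cup F$. ∎

**Lemma 5.** *Let $V$ and $A$ be $\epsilon$-self-sustaining, with $|A|\ge n_0$, and let $A'\subseteq V$. There is a schedule of duration at most $C(1+|A'|/|A|)^C$ that takes every state with deficits at most $\alpha/2$ on $A$ to a state with deficits at most $\alpha/2$ on $A'$.*

*Proof.* Call node $i$ *strong* if $1/r_i(V)\le1-\epsilon/2$. If there are $N_s$ strong nodes, then $(N-N_s)(1-\epsilon/2)\le(1-\epsilon)N$, so $N_s\ge\epsilon N/2$.

Write $E^+$ for a set $E$ together with its adoption neighbors. Fix a constant $L_*$ such that

$$e^{-L/2}\le\alpha/2\quad\text{and}\quad C_0e^{-\lambda L/2}\le e^{-\lambda L/4}\qquad\text{for all }L\ge L_* .$$

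*One round.* Suppose that all deficits in $W$ are at most $e^{-L}$, with $L\ge L_*$. Let $E$ be a set of strong nodes with $E^+\subseteq W$, so that $r_i(W)=r_i(V)$ on $E$. Choose any $F$ with $|F|\le\zeta|E|$, and pool $E\cup F$ for time $L/2$.

By Lemma 1, the deficits in $W\setminus(E\cup F)$ stay at most $e^{-L/2}$, so Lemma 4 applies. At the end, all deficits in $W\cup F$ are at most $e^{-\lambda L/4}$. A round therefore makes the replacement

$$(W,L)\longmapsto(W\cup F,\ \lambda L/4).\tag{5}$$

*Choice of rounds.* Begin with a set $E_0$ of $\lfloor\xi|A|\rfloor$ strong nodes and with $W=E_0^+$. Such a set exists because $\xi\le\epsilon/2$. The choice of $n_0$ gives $|E_0|\ge\xi|A|/2\ge1/\xi$.

While $|E|<\epsilon|A'|/2$, choose a set $E'$ of $\lfloor\xi|E|\rfloor$ further strong nodes, or all remaining strong nodes if there are fewer. Run a round with $F=(E')^+$, which has at most $\zeta|E|$ nodes, and then add $E'$ to $E$. Each such round either multiplies $|E|$ by at least $1+\xi/2$ or exhausts the strong nodes. In the latter case the phase ends, since $N_s\ge\epsilon|A'|/2$.

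Once $|E|\ge\epsilon|A'|/2$, one round can add $\lfloor\zeta|E|\rfloor\ge\epsilon\zeta|A'|/4$ nodes to $W$. At most $\lceil4/(\epsilon\zeta)\rceil$ further rounds then give $A'\subseteq W$. The total number $\nu$ of rounds is determined in advance and satisfies

$$\nu\le C+C\log(1+|A'|/|A|).$$

*Preparation.* Put $L_0=L_*(4/\lambda)^\nu$. Before the rounds, pool $A\cup E_0^+$ for time $(L_0+\log C_0)/\lambda$. Since $|E_0^+|\le\zeta|A|$, Lemma 4 with $E=W=A$ makes all deficits in $E_0^+$ at most $e^{-L_0}$.

By (5), $L\ge L_*$ then holds in every round and at the end. The final deficits on $A'$ are thus at most $\alpha/2$. The durations of the rounds decrease geometrically, so the total time is at most $CL_0\le C(1+|A'|/|A|)^C$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $\theta=\alpha/2$, call its constants $\tau_1$ and $\alpha_1$, and put $\eta_0=\alpha_1/2$. Take $\kappa$ large enough for this application and for Lemma 3.

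If $Z\supseteq A_1$, the deficits on $A_1$ are already at most $\alpha/2$. If instead $|Z|\ge2|A_1|/\alpha_1$, then $Z\cup A_1$ has mean deficit at most $\alpha_1$. Pooling it for time $\tau_1$ gives the same conclusion.

Now apply Lemma 5 successively to the pairs $(A_l,A_{l+1})$. At a time $T$ within the stated bound, all deficits in $V$ are at most $\alpha/2$. Pool $V$ from then on and apply Lemma 3 with $Q=W=V$. In every pool, the total opinion weight at a node is less than $\kappa$. ∎

For Remark 1, take a set $E_0$ of $\lceil1/\xi\rceil$ strong nodes and give $E_0^+$ zero deficit. The rounds of Lemma 5 with $A'=V$ can then start from any $L_0$, with no preparation. Finish by pooling $V$.

We next prove the lower bounds.

*Proof of Theorem 2.* Write $M=\sum_ix_i$ and $r_i=r_i(x)$. The function

$$\phi(x)=\sum_ix_i(r_i-1+\epsilon)$$

is affine in each coordinate. Hence $\phi(x)=\mathbb E\,\phi(1_A)$, where $A$ contains each $i$ independently with probability $x_i$.

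If $|A|\le m$, then $\phi(1_A)\le\sigma$ by (3). Otherwise $\phi(1_A)\le R|A|\le R|A|(|A|-1)/m$. Since $\mathbb E\,|A|(|A|-1)\le M^2$, we get $\phi(x)\le\sigma+RM^2/m$. Therefore

$$\sum_ix_i(r_i-1)\le\sigma-\frac\epsilon2M\qquad\text{whenever }M\le M_* .\tag{6}$$

Define

$$\Psi(x)=\sum_i(\beta_{ii}-1)x_i+\sum_{i<j}\beta_{ij}x_ix_j,\qquad H=\sum_i\Big(\log\frac1{u_i}+\frac1w\log\frac1{v_i}\Big)-\Psi .$$

These are finite along the solution by Proposition 1. We have $-M\le\Psi\le\sum_ix_i(r_i-1)$ and $\log(1/u_i)\ge x_i$. Thus $H\le S$ everywhere, and (6) gives $H\ge M-\sigma$ when $M\le M_*$.

Symmetry of the adoption graph gives $\partial\Psi/\partial x_i=r_i-1$. The adoption equation can be written as $\dot x_i=(o_i-x_i)+(r_i-1)o_iu_i$. Consequently,

$$
\frac{\dot x_i}{u_i}+\frac{x_i-o_i}{v_i}-(r_i-1)\dot x_i
=x_i(r_i-1)-\frac{(x_i-o_i)^2}{u_iv_i}-(r_i-1)^2o_iu_i .
$$

The remaining part of $\dot H$ comes from opinion exchange and equals

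$$\frac1w\sum_i\sum_{j\ne i}w_{ij}\frac{o_j-o_i}{v_i}=-\frac1w\sum_{i<j}w_{ij}\frac{(o_i-o_j)^2}{v_iv_j}\le0 .$$

Hence $\dot H\le\sum_ix_i(r_i-1)$ almost everywhere, under every schedule.

In both parts of the theorem, $M(0)\le S(z(0))<M_*$. Up to and including the first time at which $M=M_*$, integration and (6) give

$$M(t)+\frac\epsilon2\int_0^tM(s)\,ds\le S(z(0))+\sigma(1+t).$$

This proves (b). In case (a), $M$ never reaches $M_*$ and is integrable. Since $\dot M$ is bounded, $M\to0$. Finally, $\frac d{dt}\sum_io_i=w(M-\sum_io_i)$, so the opinions also tend to zero. ∎

*Proof of Corollary 1.* The upper bound is Theorem 1 with $p=2$ and $Z=A_1$. A launch on $Z$ has total conviction $(2+1/w)|Z|\log(1/\eta)$. If $m_-\ge2$, apply Theorem 2(a) with $m=m_--1$. If $m_-=1$, use $\mu(\eta)\ge1$. ∎

*Proof of Corollary 2.* The mean of $r_i(A)$ over $A$ is $1+\beta(\rho(A)-k)$, which identifies $m_-$. The hypothesis implies $k<D$, so $|r_i(A)-1|\le\beta D$. The identity $1/r=1-(r-1)+(r-1)^2/r$ gives

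$$\frac1{|A|}\sum_{i\in A}\frac1{r_i(A)}\le1-\beta(\rho(A)-k)+\frac{\beta^2D^2}b .$$

Every set with $\rho(A)\ge k'$ is therefore $\beta\chi$-self-sustaining. Apply Corollary 1. ∎

*Proof of Theorem 3.* Let $P(t)=\sum_i(x_i+o_i)$. From (1), $\dot P\le(R+w)P$, so $P(t)\le CP(0)$ on $[0,1]$. Also,

$$\frac d{dt}\frac12\|o\|_2^2\le-o^T\mathcal Lo+wP .$$

It follows that $\int_0^1o^T\mathcal Lo\,dt\le CP(0)$, with $C$ independent of $\mathcal L$. The nonnegative function

$$\mathcal E=\frac1{2w}o^T\mathcal Lo+\frac12\|x-o\|_2^2$$

therefore satisfies $\mathcal E(t_0)\le CP(0)$ at some $t_0\in[0,1]$.

From time $t_0$, replace the adoption equation by $\dot x_i=\max\{f_i,0\}$. The modified solution stays in the cube and is a supersolution of (1), so it also converges to the hit. We work with this solution from now on. Each $x_i$ is nondecreasing, and

$$\dot{\mathcal E}=-\frac1w\|\dot o\|_2^2+\sum_i(x_i-o_i)\dot x_i .$$

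Whenever $\dot x_i>0$, the inequality $f_i>0$ gives

$$x_i-o_i<\frac{(r_i-1)x_i(1-x_i)}{1+(r_i-1)(1-x_i)}\le(r_i-1)x_i(1-x_i).$$

The denominator is positive, and the second inequality holds for either sign of $r_i-1$. With $g(s)=6s(1-s)$, integration yields

$$0\le6\mathcal E(t_0)+\sum_i\int_{t_0}^\infty(r_i-1)g(x_i)\dot x_i\,dt .\tag{7}$$

For $a\in[0,1]$,

$$\int_a^1g=(1-a)(1+a-2a^2)\le\frac98(1-a).\tag{8}$$

For $s\in[0,1)$, the set $\{t\ge t_0:x_j(t)>s\}$ is a half-line, on which $x_i$ increases to one. Apply (8) on each such half-line and integrate over $s$. This gives

$$\int_{t_0}^\infty x_jg(x_i)\dot x_i\,dt\le\frac98\int_{t_0}^\infty x_j\dot x_i\,dt .$$

Since $\int_{t_0}^\infty(x_j\dot x_i+x_i\dot x_j)\,dt\le1$, each unordered edge contributes at most $\frac98\beta_{ij}$ to (7). The remaining contribution of node $i$ is

$$(\beta_{ii}-1)\int_{x_i(t_0)}^1g\le\beta_{ii}-1+3x_i(t_0).$$

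By (4) and (7), $\epsilon N\le6\mathcal E(t_0)+3P(t_0)\le CP(0)$. ∎

It remains to treat the examples.

*Proof of Theorem 4.* For (a), define $\epsilon$ by $1/(b+\beta D)=1-2\epsilon$, and fix an integer $\ell\ge2d/(b\epsilon)$. Tile the torus by boxes with side lengths in $[\ell,2\ell)$. At most a fraction $2d/\ell$ of each box lies on its boundary. The mean of $1/r_i(B)$ over a box $B$ is thus at most

$$1-2\epsilon+\frac{2d}{b\ell}\le1-\epsilon .$$

Since $r_i(A)$ increases with $A$, every union of boxes is $\epsilon$-self-sustaining. Apply Theorem 1, starting from a bounded union and doubling the number of boxes at each step until all are used. This gives a bounded seed and $T=O(\log N)$.

For the schedule on lattice edges, order the boxes $B_1,B_2,\dots$ along a snake path, so that consecutive boxes are adjacent. Take $\alpha,\lambda,C_0$ from Lemma 3 with $\epsilon'=\epsilon$. These do not depend on $K$. Fix an integer $J\ge2^{d+1}/\alpha$ and a time $T_1$ with $C_0e^{-\lambda T_1}\le\alpha/2$. Launch on $B_1\cup\dots\cup B_J$ with $\eta\le\alpha/2$.

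At step $j=1,2,\dots$, pool $B_j\cup\dots\cup B_{j+J}$ through its lattice edges for time $T_1$. Inductively, its first $J$ boxes have deficits at most $\alpha/2$. The last box is at most a fraction $\alpha/2$ of the pool, so the mean deficit is at most $\alpha$. Lemma 3, with $W=Q$, leaves all deficits in the pool at most $\alpha/2$.

After step $j$, pool $B_j$ by itself forever. After the last step, do the same with each remaining box. By Lemma 3, every deficit tends to zero. All pools used are connected unweighted graphs of bounded size. There are finitely many such graphs, so one mixing constant and one strength $\kappa$ serve for all of them.

For (b), $r_i\le b+\beta D<1$, so Theorem 2(a) applies with arbitrarily large $m$. Part (c) follows from Theorem 3. ∎

*Proof of Theorem 5.* We use two standard facts about random $D$-regular graphs with $D\ge3$ [22, Sec. 4.6]. They are connected with probability tending to one. Also, for each $\chi>0$ there is $c_\chi>0$ such that, with probability tending to one, every set with $|A|\le c_\chi N$ has at least $(D-2-\chi)|A|$ outgoing edges [22, Thm. 4.16]. Equivalently, $\rho(A)\le2+\chi$ for all such sets.

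For (a), a large connected graph of bounded degree contains a path of any prescribed length. If $A$ is its node set, every interior node of the path has $r_i(A)\ge b+2\beta>1$. A sufficiently long path of bounded length is therefore self-sustaining with a fixed margin, as is $V$. Apply Theorem 1.

For (b), choose $\chi<k-2$. Then (3) holds with $\sigma=0$, $m=\lfloor c_\chi N\rfloor$ and $\epsilon=\beta(k-2-\chi)$. Apply Theorem 2(a).

For (c), both the added component and the whole graph are self-sustaining with margin $1-1/(b+\beta D)$. If the component has $m_0\ge n_0$ nodes, Theorem 1 gives the upper bounds. Condition (3) holds with the $\epsilon$ and $m$ of part (b) and with $\sigma=Rm_0$. For a bounded launch, Theorem 2(b) then keeps total adoption below $M_*\le N/2$ until a time proportional to $N$. ∎
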